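# On the number of states needed to predict a Markov environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of the predictability of a random environment is available to a deterministic system that is simpler than the environment? We take the environment to be a binary Markov chain of order $k$ with positive transition probabilities, and the system to be any deterministic machine with $s\le 2^k$ states. The efficiency of a system is its advantage over guessing, divided by the advantage of the Bayes rule.

For large $k$ and $s\ge 2^{0.9k}$ we construct, in every such environment, a system of efficiency at least $c\sqrt{s/2^k}$. We also prove that in some environments no system has efficiency above $C\sqrt{(s/2^k)\log(2^{k+1}/s)}$. Hence any fixed fraction of the Bayes advantage costs $\Theta(2^k)$ states in the worst case, although $O(2^k/k)$ states suffice to store the Bayes rule and apply it once. The hard environments have a random Bayes rule and transition probabilities sufficiently close to $1/2$. For these we determine the typical best efficiency up to a constant factor, over the whole range of $s$.

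**Keywords and phrases:** Finite-state prediction, Markov chain, subsequence selection, state complexity, sliding window.

## 1. Introduction

A recurring theme in the theory of random sequences is that a more complex selection rule can select a less random subsequence [2, 8]. Ratsaby [12] studied this for a deterministic finite state machine (FSM) in a binary Markov environment. The machine predicts each bit or declines to do so (it *rejects*), and it selects the bits that it predicts to be 0. His theorem bounds the deviation between the frequency of 1 in the selected subsequence and the probability $\beta$ that a selected bit is 1. His machines store a fixed number of recent bits, which may be smaller than the order of the chain.

That deviation vanishes as the input grows. What remains is $\beta$ itself, together with the rate $\omega$ at which bits are selected. The lasting effect of complexity on the output is therefore a different matter: how large can $\omega|1-2\beta|$ be for a machine with $s$ states in an environment of order $k$? Up to a factor of two, this is the largest advantage over guessing with which such a machine can predict.

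With $2^k$ states a machine can follow the Bayes rule. With fewer states, storing recent bits may be useless: if the transition matrix is doubly stochastic, the next bit is independent of the last $k-1$ bits. We therefore allow all FSMs and ask what fraction of the Bayes advantage they can secure.

Elementary arguments leave a wide gap. Following the Bayes rule only on the contexts with a suitable fixed prefix secures a fraction of order $s/2^k$. Counting machines gives a worst-case upper bound of order $\sqrt{s\log s/2^k}$, which says nothing once $s$ exceeds $2^k/k$. For a single prediction, counting gives the right order. By the method of Shannon and Lupanov [10, 14], every function of $k$ bits can be evaluated by an automaton with $O(2^k/k)$ states [4].

We show that this saving disappears when predictions must be made continually. For $2^{-k/20}\le\gamma\le1$, the number of states needed to secure a fraction $\gamma$ in every environment lies between
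$$c\,\frac{\gamma^2\,2^k}{\log(2/\gamma)}\qquad\text{and}\qquad C\gamma^2\,2^k .$$
We also treat machines that equal the Bayes rule up to rejects, a relation used in [12]. If $K\le k^2$, such a machine with $2^k/K$ states can decide at a rate of order $1/\sqrt K$, where the prefix method gives $1/K$.

The lower bound on the number of states uses environments whose transition probabilities are within $O(\gamma/k)$ of $1/2$. It concerns the fraction of the Bayes advantage, and does not settle the cost of a fixed additive excess error. The logarithm is necessary for random Bayes rules in these environments. Whether it is necessary in the worst case remains open.

We know of no earlier study of this trade-off. Feder, Merhav and Gutman [6] treat the opposite direction, in which predictors that store many recent bits compete with a smaller FSM. See [5] for an extension to probabilistic and other automata. Skorski [15] determines the sample size needed to learn a chain of bounded bias, whereas here the designer knows the chain. Work on sliding-window algorithms [7] measures memory in bits up to a constant factor, which does not distinguish $2^k/k$ states from $2^k$.

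Our construction combines three known devices: shared tables [10, 14], the longest-suffix automaton [1], and markers defined by local minima [3, 13]. The converse uses the incompressibility method [9]. Its new ingredient is a short description of the part of a machine that contributes to prediction.

Section 2 fixes notation and section 3 states the problem. Section 4 describes the systems that we build. Section 5 states the results, and sections 6 and 7 prove them. The Appendix proves an inequality on forgetting.

## 2. Preliminaries

Logarithms are to base 2. The letters $c,C$ denote positive absolute constants that may change between occurrences, and all constants in $O(\cdot)$ are absolute. We write $[v]_j$ for the suffix of length $j$ of a word $v$. For functions on $\{0,1\}^k$ let
$$\langle F,g\rangle:=2^{-k}\sum_w F(w)g(w).$$

For a binary sequence $\{X_t\}$, let $U_j(t):=X_{t-j+1}\cdots X_t$. We call $W_t:=U_k(t)$ the *window* at time $t$.

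An *environment* $Q$ is a stationary binary Markov chain of order $k$ (denoted by $k^*$ in [12]) whose transition probabilities satisfy $0<q(1|w)<1$ and are not all $1/2$. Let $\pi^*$ be the law of $W_t$, and put
$$\sigma(w):=\pi^*(w)\,\bigl(2q(1|w)-1\bigr).$$
The *Bayes rule* $g^*$ equals $1$ where $q(1|w)\ge1/2$ and $-1$ elsewhere.

A *system* consists of a finite state set $\mathbb S$, an initial state $S_0$, transitions $(z,a)\mapsto z\circ a$ for $a\in\{0,1\}$, and a decision function $f:\mathbb S\to\{-1,0,1\}$. We extend $\circ$ to words and let $S_t:=S_{t-1}\circ X_t$. The decision $1$ predicts $X_{t+1}=1$, the decision $-1$ predicts $X_{t+1}=0$, and the decision $0$ rejects. An *$s$-state system* has at most $s$ states. Throughout, $s\le2^k$ and
$$K:=2^k/s,\qquad \kappa:=\lceil\log K\rceil .$$

We use Khinchin's inequality [16] in the following form. For independent fair signs $\chi_i$ and real numbers $x_i$,
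$$\mathbb E\Bigl|\sum_{i=1}^N\chi_ix_i\Bigr|\ \ge\ \Bigl(\tfrac12\sum_i x_i^2\Bigr)^{1/2}\ \ge\ (2N)^{-1/2}\sum_i|x_i|. \tag{2.1}$$

## 3. Statement of the problem

The *advantage* of a system is
$$\mathrm{Adv}:=\lim_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\bigl[f(S_t)(2X_{t+1}-1)\bigr].$$
The limit exists because $(S_t,W_t)$ is a finite Markov chain. A system that never rejects has error rate $(1-\mathrm{Adv})/2$. Replacing each reject by the better guess does not lower the advantage.

If the decision is a function $F$ of the window, then $\mathrm{Adv}=\sum_wF(w)\sigma(w)$. The largest advantage is that of the Bayes rule, $\mathrm{Adv}^*:=\sum_w|\sigma(w)|$. The *efficiency* of a system is $\mathrm{Adv}/\mathrm{Adv}^*$. Let $\gamma_s(Q)$ be the largest efficiency of an $s$-state system in $Q$. Our aim is to estimate
$$\Gamma(s,k):=\inf_Q\gamma_s(Q),$$
where $Q$ ranges over the environments of order $k$.

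A system *equals the Bayes rule up to rejects* if $f(S_t)\in\{0,g^*(W_t)\}$ for all inputs and all $t\ge k$. Its *decision rate* is the long-run probability that it does not reject. Let $\Omega(s,k)$ be the infimum over $Q$ of the largest decision rate of such an $s$-state system.

## 4. Marker systems

Our systems save states in two ways. They store a long word only when it begins with a marker, which is rare. Before that word grows too long, they replace its oldest bits by a short table of forthcoming decisions.

Fix positive integers $\alpha,\Lambda$ and let $\mu:=\alpha+2\Lambda$. A word of length $\mu$ has $2\Lambda+1$ factors of length $\alpha$, counted by position. Call it *regular* if its central factor differs from all the others. Given a linear order on $\{0,1\}^\alpha$, call it a *marker* if its central factor is strictly smaller than all the others.

**Lemma 4.1.** *(i) At most a fraction $2\Lambda2^{-\alpha}$ of the words of length $\mu$ are irregular.*

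*(ii) Under a uniformly random order, each regular word is a marker with probability at least $1/(2\Lambda+1)$.*

*(iii) Two occurrences of markers in a sequence start more than $\Lambda$ positions apart. At most a fraction $1/\Lambda$ of the words of length $\mu$ are markers.*

*Proof.* Two factors at different positions of a uniform word coincide with probability $2^{-\alpha}$, which gives (i). Each distinct factor is equally likely to be the smallest, which gives (ii).

If two markers started at a distance between $1$ and $\Lambda$, the central factor of each would be smaller than that of the other. This is impossible. Hence the events that a marker starts at positions $1,\dots,\Lambda$ of a uniform sequence are disjoint, and (iii) follows. ∎

**Lemma 4.2.** *Let $n\ge\mu+\Lambda$ and $1\le d\le\Lambda$. Let $\mathcal C$ be a set of at most $2^\ell$ functions from the words of lengths $1,\dots,d$ to $\{-1,0,1\}$. For each $u\in\{0,1\}^n$ that begins with a marker, choose $c_u\in\mathcal C$. Then there is a system with at most*
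$$2^\mu+\frac{2^{n+1}}{\Lambda}+2^{\ell+n+d+1-\Lambda} \tag{4.1}$$
*states that decides $c_u(b)$ whenever its input ends with $ub$, for such a $u$ and $1\le|b|\le d$, and rejects otherwise.*

*Proof.* Call a word *open* if it is shorter than $\mu$, or if it begins with a marker and has length at most $n+d$. Let $y$ be the longest open suffix of the input. Prefixes of open words are open, so after the next bit $a$ the longest open suffix of the input is that of $ya$. By Lemma 4.1(iii), if the input ends with $ub$ as in the statement, then $y=ub$.

When $|y|\le n$ the system stores $y$ and rejects. This accounts for the first two terms of (4.1).

When $y=ub$ with $|u|=n$ and $|b|\ge1$, the system stores $c_u$ and the word $y'$ obtained by deleting the first $\Lambda$ bits of $y$. This accounts for the third term. The word $y'$ determines $b$, so the system can decide $c_u(b)$.

It remains to update a state of the second kind. If $|b|<d$, append $a$ to $y'$. If $|b|=d$, then $ya$ is too long to be open. Its suffixes that start at positions $2,\dots,\Lambda+1$ have length at least $\mu$ and do not begin with a marker. So the longest open suffix is a proper suffix of $y'a$. It has length at most $n$ and is determined by the state and $a$. ∎

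## 5. Results

The first theorem holds in every environment.

**Theorem 5.1.** *Let $k$ exceed an absolute constant and let $2^{0.9k}\le s\le2^k$. In every environment of order $k$:*

*(a) some $s$-state system has efficiency at least $c\sqrt{s/2^k}$;*

*(b) some $s$-state system equals the Bayes rule up to rejects and has decision rate at least $c\min\{\sqrt{s/2^k},\ ks/2^k\}$.*

For a *table* $g:\{0,1\}^k\to\{-1,1\}$ and $0<\epsilon<1$, let $Q_{g,\epsilon}$ be the environment with
$$q(1|w)=\tfrac12\bigl(1+\epsilon g(w)\bigr).$$
Its Bayes rule is $g$ and its Bayes advantage is $\epsilon$. Define
$$G(s,k):=\sqrt{\frac{s}{2^k}\,\log\Bigl(2\min\Bigl\{s,\frac{2^k}{s}\Bigr\}\Bigr)} .$$

**Theorem 5.2.** *Let $k\ge1$ and $1\le s\le2^k$.*

*(a) For all but a fraction $2^{-s^{1/4}}$ of the tables $g$, and all $0<\epsilon<1$,*
$$\gamma_s(Q_{g,\epsilon})\le C\,G(s,k)+C\epsilon k .$$

*(b) For all but a fraction $e^{-cs}$ of the tables $g$, and all $0<\epsilon<1$,*
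$$\gamma_s(Q_{g,\epsilon})\ge c\,G(s,k)-\epsilon k .$$

Thus $G(s,k)$ is the exact order of the typical best efficiency when $\epsilon$ is at most a small multiple of $G(s,k)/k$. In that range, part (a) bounds the non-randomness of the output in the sense of section 1. Suppose that an $s$-state machine selects bits at rate $\omega>0$, and that a selected bit is 1 with long-run probability $\beta$. Predicting the more frequent value at the selecting states gives advantage $\omega|1-2\beta|$, so
$$|\beta-\tfrac12|\le \frac{C\epsilon}{\omega}\,G(s,k).$$

**Corollary 5.3.** *Let $k$ and $s$ be as in Theorem 5.1.*

*(a) We have*
$$c\sqrt{\frac s{2^k}}\ \le\ \Gamma(s,k)\ \le\ C\sqrt{\frac s{2^k}\log\frac{2^{k+1}}s}.$$

*(b) The same bounds hold for $\Omega(s,k)$ when $s\ge2^k/k^2$. When $s\le2^k/k^2$, we have $\Omega(s,k)=\Theta(ks/2^k)$.*

*(c) For $2^{-k/20}\le\gamma\le1$, the least number of states that guarantees efficiency $\gamma$ in every environment of order $k$ lies between $c\gamma^22^k/\log(2/\gamma)$ and $C\gamma^22^k$.*

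## 6. Proof of Theorem 5.1

Let $\ell$ be the largest power of 2 not exceeding $\min\{\sqrt K,k/20\}$, and set
$$\Lambda:=\ell+\kappa+3,\qquad \alpha:=\kappa+\lceil\log\Lambda\rceil+3,\qquad d:=\kappa+3-\log\ell,\qquad n:=k-d .$$
Since $\kappa\le k/10+1$ and $\kappa=O(\sqrt K)$, we have $\Lambda=O(\ell)$. Also
$$8\le 2^d/\ell\le16K/\ell^2. \tag{6.1}$$
Furthermore, $\mu\le0.4k+O(\log k)$, $\mu+\Lambda\le0.55k+O(\log k)$ and $n\ge0.9k-4$. So for large $k$, Lemma 4.2 applies, and the terms of (4.1) are at most $s/2$, $s/4$ and $s/4$.

Give each window $w$ the weight $|\sigma(w)|/\mathrm{Adv}^*$ for part (a), and the weight $\pi^*(w)$ for part (b).

Suppose first that the windows beginning with an irregular word have total weight at least $1/2$. By Lemma 4.1(i), these windows have at most
$$2^\mu+2^{k+1}\cdot2\Lambda2^{-\alpha}\le s$$
distinct prefixes. Let the system store the longest suffix of the input that is one of these prefixes. It follows the Bayes rule when the stored word has length $k$, and rejects otherwise. Its efficiency in part (a), or its decision rate in part (b), is at least $1/2$.

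Otherwise, Lemma 4.1(ii) provides an order for which the windows beginning with a marker have weight at least $1/(4\Lambda+2)\ge c/\ell$. Write each such window as $ub'b''$, where $|u|=n$ and $|b'|=\log\ell$. There are $2^d/\ell$ possible words $b''$.

Given a function $\chi$ of $b''$, let $\mathcal C$ consist of the $2^\ell$ functions
$$b'b''\mapsto T(b')\chi(b''),\qquad T:\{0,1\}^{\log\ell}\to\{-1,1\},$$
extended by zero to words shorter than $d$.

For part (a), let the values of $\chi$ be independent fair signs. For each $u$, choose $T$ to maximize the advantage. The resulting advantage is
$$\sum_{u,b'}\Bigl|\sum_{b''}\chi(b'')\sigma(ub'b'')\Bigr|,$$
where $u$ runs over the words beginning with a marker. By (2.1) and (6.1), its expectation is at least
$$\frac{\ell}{\sqrt{32K}}\cdot\frac c\ell\,\mathrm{Adv}^* .$$
Some choice of $\chi$ therefore gives efficiency at least $c/\sqrt K$.

For part (b), let $\chi$ be the indicator of the word $b''$ that carries the most weight among these windows. For each $u$ take $T(b')=g^*(ub'b'')$. The system equals the Bayes rule up to rejects. By (6.1), its decision rate is at least $(c/\ell)\cdot\ell^2/(16K)$, which is of order $\min\{\sqrt K,k\}/K$. ∎

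## 7. Proof of Theorem 5.2

### 7.1. Summary of main steps

Part (b) is another application of Lemma 4.2 and is proved in section 7.2.

For part (a), section 7.3 replaces the environment by fair bits. Section 7.4 shows that a function with a short description correlates weakly with an incompressible table. A direct description of a system costs $\log s$ bits per transition, and our task is in effect to reduce this to $\log K$.

We split the runs of the system according to whether the state retains, with appreciable posterior probability, the part of the window already read. The runs that forget it contribute little (section 7.6). On the other runs we give each state an address that is related to the current window (section 7.5), so that consecutive states have related addresses.

A transition whose target takes about $2^r$ bits to specify signals the loss of information that about $2^r$ later windows need. By stationarity such transitions are rare. Section 7.7 balances their rarity against their cost, and section 7.8 combines the bounds.

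### 7.2. The lower bound

We find an integer $n\le k$ with $2^n\ge c\,2^kG(s,k)^2$, and at least $2^n/14$ disjoint *cells* of $2^{k-n}$ windows each, with the following property. Every function $F$ that is a constant sign on each cell, and zero elsewhere, is the decision of an $s$-state system at all times $t\ge k$.

Let $d:=\lfloor\frac1{20}\log\min\{s,K\}\rfloor$. If $d<10$, take $n:=\lfloor\log s\rfloor$. Let the cells be determined by the last $n$ bits, which the system stores.

If $d\ge10$, take
$$\alpha=\ell=d,\qquad \Lambda=3d,\qquad n=\lfloor\log(sd/3)\rfloor .$$
Then $\mu+\Lambda=10d\le n$ and $n+d\le k$, and (4.1) is at most $s^{7/20}+2s/9+sd2^{-d}\le s$. By Lemma 4.1, some order makes at least a fraction $1/(14d)$ of the words of length $\mu$ markers.

For each $u\in\{0,1\}^n$ beginning with a marker, and each $1\le i\le d$, form the cell of windows that end with $ub$ for some $b$ of length $i$. These cells are disjoint by Lemma 4.1(iii). Apply Lemma 4.2 with $\mathcal C$ the set of signs that depend only on $|b|$. This gives the required property.

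In both cases, let $F$ be the majority sign of $g$ on each cell. For a uniform table, (2.1) gives
$$\mathbb E\langle F,g\rangle\ge\tfrac1{14}\sqrt{2^{n-k-1}}\ge c\,G(s,k).$$
Changing one entry of $g$ changes $\langle F,g\rangle$ by at most $2^{1-k}$. By McDiarmid's inequality [11], it falls below half its mean with probability at most $e^{-cs}$.

Given the past, each bit of $Q_{g,\epsilon}$ is within total variation distance $\epsilon/2$ of a fair bit. So $\pi^*$ is within $\epsilon k/2$ of the uniform law. The efficiency $\sum_w\pi^*(w)F(w)g(w)$ is therefore at least $\langle F,g\rangle-\epsilon k$. This proves (b).

### 7.3. Reduction to fair input

Fix an $s$-state system in $Q_{g,\epsilon}$, and let $\gamma$ be its efficiency. Thus $\gamma$ is the long-run mean of $f(S_t)g(W_t)$.

Let $\pi$ be the limit of the time-averaged laws of the state. Its support is closed under transitions, and we delete all other states. Put $\Phi_z(w):=f(z\circ w)$. Comparing $k$ consecutive bits with fair bits gives
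$$\gamma\le\sum_z\pi(z)\langle\Phi_z,g\rangle+\epsilon k. \tag{7.1}$$

If a state with law $\pi$ reads one independent fair bit, the new state has a law within $\epsilon/2$ of $\pi$. So there is a Markov kernel that restores the law $\pi$ and changes the state with probability at most $\epsilon/2$. Apply this kernel after every transition.

We obtain an auxiliary stationary process $(X_t,S_t)_{t\in\mathbb Z}$ in which each $X_t$ is a fair bit independent of the past. A *fault* occurs at time $t$ if $S_t\ne S_{t-1}\circ X_t$. From now on $X_t,S_t,U_j(t),W_t$ refer to this process. By (7.1),
$$\gamma\le\mathbb E[\xi]+2\epsilon k,\qquad \xi:=f(S_0)g(W_0). \tag{7.2}$$

Define the *posterior* of a word $v$ at a state $z$ by
$$p(v|z):=\mathbb P\bigl(U_{|v|}(t)=v\mid S_t=z\bigr).$$
Passing to a suffix cannot decrease the posterior. For $0<\tau\le1$ let
$$\Psi_\tau(j):=\mathbb E\left[\frac{p(U_j(t)|S_t)}{p(U_j(t)|S_t)+\tau}\right]\in[0,1].$$
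The following lemma is proved in the Appendix.

**Lemma 7.1.** *The function $\Psi_\tau$ is nonincreasing. If $Z_i:=p(U_{j+i}(t+i)|S_{t+i})$, then*
$$\mathbb P\Bigl(Z_0\ge\tau,\ \min_{0\le i\le n}Z_i<\tau/3\Bigr)\le8\bigl(\Psi_\tau(j)-\Psi_\tau(j+n)\bigr).$$

### 7.4. Incompressible tables

Let $\mathrm{KP}$ denote prefix Kolmogorov complexity conditional on $k$ [9]. By Kraft's inequality, all but a fraction $2^{-s^{1/4}}$ of the tables satisfy
$$\mathrm{KP}(g)\ge2^k-s^{1/4}.$$
We prove (a) for every such table.

Suppose that $g$ belongs to a set $\mathcal B$ containing a fraction $P(\mathcal B)$ of all tables. Describing $g$ by its index in $\mathcal B$ gives
$$\log\frac1{P(\mathcal B)}\le\mathrm{KP}(\mathcal B)+s^{1/4}+O(1). \tag{7.3}$$

Let $\Phi:\{0,1\}^k\to\{-1,0,1\}$ be nonzero on a fraction $\omega$ of the windows. Then
$$\langle\Phi,g\rangle\le C\sqrt{\omega\,(\mathrm{KP}(\Phi)+s)/2^k}. \tag{7.4}$$
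Indeed, for $\omega>0$ and an integer $n\ge1$, consider the tables whose inner product with $\Phi$ is at least $\sqrt{2\omega n/2^k}$. By Hoeffding's inequality they form a fraction at most $e^{-n}$. This set has complexity at most $\mathrm{KP}(\Phi)+O(\log 2n)$. If it contains $g$, then (7.3) forces $n=O(\mathrm{KP}(\Phi)+s)$.

Listing all transitions gives $\mathrm{KP}(\Phi_z)=O(s\log2s)$. By (7.1) and (7.4),
$$\gamma\le C\sqrt{s\log(2s)/2^k}+\epsilon k .$$
This proves (a) when $\kappa>k/4$. When $\kappa<10$, part (a) is trivial because $G(s,k)$ is bounded below. We henceforth assume
$$10\le\kappa\le k/4 .$$
In particular, $k\ge40$ and $s\ge2^{3k/4}$.

### 7.5. Lists and addresses

Let $r_0$ be the least integer with $2^{r_0}\ge32\kappa$, and let $R:=\max\{\kappa,\lceil\log k\rceil\}$. Then $r_0\le\kappa\le R\le k/4$. For each *scale* $r_0\le r\le R$, put
$$\ell_r:=2^r,\qquad \bar r:=\max\{r,\kappa\},\qquad \tau_r:=2^{-\bar r},\qquad m_r:=8\bar r .$$
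Note that $\ell_r\ge32\bar r$. At each scale we choose a length $j_r$ and give every state a list of words of that length.

If $\ell_r\ge k$, call the scale *trivial*. Set $j_r:=0$ and let each list consist of the empty word. The scale $R$ is trivial.

At a nontrivial scale, define
$$\delta_r:=\Psi_{\tau_r}(k-\ell_r)-\Psi_{\tau_r}(k-\ell_r/2),$$
and put $\delta_r:=0$ at trivial scales. Each $\delta_r$ is at most 1. The threshold $\tau_r$ is the same for all $r\le\kappa$, so telescoping gives
$$\sum_{r\le\kappa}\delta_r\le1. \tag{7.5}$$

For a nontrivial scale, the interval $[k-\ell_r,\,k-\ell_r/2]$ contains at least $\ell_r/(64\bar r)$ consecutive intervals of length $2m_r$. Choose one of them, $[j_r,j_r+2m_r]$, such that
$$\Psi_{\tau_r}(j_r)-\Psi_{\tau_r}(j_r+2m_r)\le64\,\bar r\,2^{-r}\delta_r. \tag{7.6}$$
The lengths $j_r$ decrease strictly with $r$ until they reach zero. At nontrivial scales, $1\le j_r\le k-16\bar r$.

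**Lists.** At a nontrivial scale, run the auxiliary process from $z$ for $m_r$ steps. Let $B$ be its input and $z'$ its final state. Define
$$L^0_r(z):=\Bigl\{v\in\{0,1\}^{j_r}:\ \mathbb P\bigl(p(vB|z')\ge\tau_r/3\bigr)\ge\tfrac23\Bigr\}.$$
At any state, at most $3/\tau_r$ words of a given length have posterior at least $\tau_r/3$. Hence
$$|L_r^0(z)|\le5/\tau_r. \tag{7.7}$$

Call a word *crowded* if it lies in $L_r^0(z)$ for more than $2^{2\ell_r}$ states $z$. Since $s\le2^k$ and $j_r\ge k-\ell_r$, the crowded words form a fraction at most $5\cdot2^{\bar r-\ell_r}$.

Working downwards from the trivial scales, let $L_r(z)$ consist of the uncrowded $v\in L_r^0(z)$ for which $[v]_{j_{r+1}}\in L_{r+1}(z)$. Say that time $t$ is *$r$-listed* if $U_{j_r}(t)\in L_r(S_t)$.

**Lemma 7.2.** *Let $e_r$ be the probability that $p(U_{j_r}(t)|S_t)\ge\tau_r$ and that, for some $0\le i\le m_r$, the word $U_{j_r}(t+i)$ is crowded or lies outside $L^0_r(S_{t+i})$. Put $e_r:=0$ at trivial scales. Then*
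$$\sum_{r\le\kappa}2^re_r=O(\kappa),\qquad\qquad \sum_{r'\ge r}e_{r'}=O(r2^{-r})\quad\text{for }r\ge\kappa. \tag{7.8}$$

*Proof.* Use the variables $Z_i$ of Lemma 7.1 with $j=j_r$. Stop at the first $i\le m_r$, if there is one, for which $U_{j_r}(t+i)\notin L^0_r(S_{t+i})$.

By the Markov property, with conditional probability more than $1/3$ this word, extended by the next $m_r$ bits, has posterior below $\tau_r/3$ at time $t+i+m_r$. The extended word is a suffix of the word defining $Z_{i+m_r}$. In that case $Z_{i+m_r}<\tau_r/3$.

Lemma 7.1, (7.6) and a union bound for crowded words now give
$$e_r\le 3\cdot8\cdot64\,\bar r2^{-r}\delta_r+5(m_r+1)2^{\bar r-\ell_r}=O(\bar r2^{-r}\delta_r+4^{-r}).$$
Sum this bound, using (7.5). ∎

**Graphs.** Let
$$\mathcal G_r:=\bigcup_z L_r(z)\times L_r(z),$$
viewed as a graph with loops on $\{0,1\}^{j_r}$. Listed words are uncrowded, so by (7.7) every degree is at most $2^{3\ell_r}$.

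**Lemma 7.3.** *The graphs $\mathcal G_r,\dots,\mathcal G_R$ and the lengths $j_r,\dots,j_R$ can together be described with $O(s2^{-5\bar r}+\log^2k)$ bits.*

*Proof.* Consider a nontrivial scale and a pair $v,v'\in L_r(z)$. With probability at least $1/3$, both $vB$ and $v'B$ have posterior at least $\tau_r/3$ at the final state. Since $B$ is uniform, there are at least $2^{m_r}/3$ words $b$ such that $vb$ and $v'b$ both have posterior at least $\tau_r/3$ at some common state.

There are at most $s(3/\tau_r)^2$ ordered pairs of words of length $j_r+m_r$ with this property. Therefore
$$|\mathcal G_r|\le27\,s\,2^{-m_r}\tau_r^{-2}=27\,s\,2^{-6\bar r}.$$

Each pair in $\mathcal G_r$ arises from a pair in $\mathcal G_{r+1}$ by prefixing at most $2\ell_r$ bits to each word. Given $\mathcal G_{r+1}$, we can thus describe $j_r$ and $\mathcal G_r$ with $O(|\mathcal G_{r+1}|+\ell_r|\mathcal G_r|+\log k)$ bits. Summing over the scales proves the lemma. ∎

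**Addresses.** Let the *address* $h(z)$ be a longest word in $\bigcup_rL_r(z)$. Because the lists are nested,
$$j_r\le|h(z)|\quad\Longrightarrow\quad[h(z)]_{j_r}\in L_r(z).$$
For $v\in\{0,1\}^{j_r}$ define
$$N_r(v):=\bigl\{z:\ |h(z)|\ge j_r,\ \ (v,[h(z)]_{j_r})\in\mathcal G_r\bigr\}.$$
These sets are determined by the graphs and the addresses. They satisfy
$$v\in L_r(z)\ \Longrightarrow\ z\in N_r(v),\qquad\qquad |N_r(v)|\le2^{5\ell_r}. \tag{7.9}$$
For the size bound, $v$ has at most $2^{3\ell_r}$ neighbours, and each lies in at most $2^{2\ell_r}$ lists. At a trivial scale the bound follows from $s\le2^{\ell_r}$.

### 7.6. Bounding the contribution of forgotten windows

At time $-4r$ the system has read the part $U_{k-4r}(-4r)$ of $W_0$. For $\kappa\le r\le R$, define
$$A_r:=\bigl\{p\bigl(U_{k-4r}(-4r)\,\big|\,S_{-4r}\bigr)\ge2^{1-r}\bigr\}.$$
The sample space is partitioned into the events
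$$A:=\bigcap_{r=\kappa}^RA_r\qquad\text{and}\qquad D_r:=A_r^c\cap\bigcap_{r'>r}A_{r'}\quad(\kappa\le r\le R).$$

Fix $r$, and let $D_r'$ be the part of $D_r$ on which time $-4r$ is $r$-listed. We have $D_R'=D_R$. For $r<R$, the event $A_{r+1}$ ensures the initial condition of Lemma 7.2 at time $-4r-4$, at every scale $r'\ge r$. So by (7.8),
$$\mathbb P(D_r\setminus D_r')=O(r2^{-r}). \tag{7.10}$$

For words $u,u'$ of length $k-4r$, put
$$\nu_z(u):=\mathbb P\bigl(D_r',\ U_{k-4r}(-4r)=u\mid S_{-4r}=z\bigr),$$
$$\theta(u,u'):=\sum_z\pi(z)\nu_z(u)\nu_z(u'),\qquad \mathrm{cor}(u,u'):=2^{-4r}\sum_{b\in\{0,1\}^{4r}}g(ub)g(u'b).$$
Both marginals of $\theta$ are pointwise at most the uniform law. Since $\nu_z(u)\le2^{1-r}$, the diagonal has $\theta$-mass at most $2^{1-r}$. If $\theta(u,u')>0$, then $([u]_{j_r},[u']_{j_r})\in\mathcal G_r$.

The event $D_r'$ is determined by time $-4r$. Given the process up to that time and the next $4r$ bits, the mean of $f(S_0)$ depends only on $S_{-4r}$ and those bits. By the Cauchy–Schwarz inequality,
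$$\mathbb E[\xi;D_r']\le\sum_z\pi(z)\,2^{-4r}\sum_b\Bigl|\sum_u\nu_z(u)g(ub)\Bigr|\le\Bigl(\sum_{u,u'}\theta(u,u')\,\mathrm{cor}(u,u')\Bigr)^{1/2}. \tag{7.11}$$

Call a pair of distinct words $u,u'$ *bad* if their suffixes form a pair in $\mathcal G_r$ and $\mathrm{cor}(u,u')>2^{-r}$. Take a maximal family of disjoint bad pairs, and let $M$ be its size.

Given $\mathcal G_r$, each word has at most $2^{4\ell_r}$ possible partners. By Lemma 7.3, the family can be described with
$$O\bigl(2^{k-4r}\ell_r+s2^{-5r}+\log^2k\bigr)=O(2^{k-3r})$$
bits, where we used $r\le k/4$.

The pairs involve disjoint entries of the table. By Hoeffding's inequality, the tables for which all $M$ correlations exceed $2^{-r}$ form a fraction at most $\exp(-M2^{2r}/2)$. Since $s^{1/4}\le2^{k-3r}$, inequality (7.3) yields $M=O(2^{k-5r})$.

The words in the family thus form a fraction $O(2^{-r})$ of all words of length $k-4r$. By maximality, every bad pair contains one of them. The bad pairs therefore have $\theta$-mass $O(2^{-r})$.

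It follows that the right side of (7.11) is $O(2^{-r/2})$. Together with (7.10), this gives
$$\sum_{r=\kappa}^R\mathbb E[\xi;D_r]\le C2^{-\kappa/2}. \tag{7.12}$$

### 7.7. Bounding the contribution of remembered windows

Let $i:=4\kappa$ and $B:=U_i(0)$. Let $\rho$ be the least scale such that all times in $[-i,0]$ are $\rho$-listed.

On $A$, the initial condition of Lemma 7.2 holds at time $-i$ at every scale. Also $i\le m_r$ for every $r$. Hence $\mathbb P(A,\rho>r)\le\sum_{r'\ge r}e_{r'}$, and (7.8) gives
$$\mathbb E[2^\rho;\,A,\ \rho\le\kappa]\le2^{r_0}+\sum_{r=r_0}^{\kappa-1}2^{r+1}\sum_{r'\ge r}e_{r'}=O(\kappa). \tag{7.13}$$

Let $E$ be the part of $A$ on which $\rho>\kappa$ or a fault occurs in $(-i,0]$. Then
$$\mathbb P(E)=O(\kappa2^{-\kappa}+\epsilon\kappa). \tag{7.14}$$

**Levels of transitions.** Call a transition $(z,a)$ *$r$-local* if some word $v$ of length $j_r$ satisfies
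$$z\in N_r(v)\qquad\text{and}\qquad z\circ a\in N_r([va]_{j_r}).$$
Its *level* is the least such $r$. Every transition is $R$-local.

Given the graphs, the addresses and $(z,a)$, there are at most $2^{3\ell_r}$ choices of $v$. By (7.9), the target of an $r$-local transition can then be specified with $8\ell_r$ bits. Let $n_r$ be the number of transitions of level $r$, so that $\sum_rn_r\le2s$.

Let $\lambda(z,b)$ be the largest level met when the original system reads $b$ from $z$, and put $\lambda:=\lambda(S_{-i},B)$. By (7.9),
$$\lambda\le\rho\le\kappa\qquad\text{on }A\setminus E. \tag{7.15}$$

Let $A'$ be the part of $A$ on which time $-i$ is $\kappa$-listed. This event is determined by time $-i$, and it contains $A\setminus E$. For $r_0\le r\le\kappa$ define
$$H_r:=\mathbb E\bigl[f(S_{-i}\circ B)\,g(W_0);\ A',\ \lambda=r\bigr],\qquad \omega_r:=\mathbb P(A',\ \lambda=r).$$
Then
$$\mathbb E[\xi;A]\le\sum_{r=r_0}^\kappa H_r+2\,\mathbb P(E). \tag{7.16}$$

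**A short description for each level.** Choose a random partial map $\zeta$ from $\{0,1\}^{k-i}$ to the states, with
$$\mathbb P(\zeta(u)=z)=\mathbb P\bigl(A',\ S_{-i}=z\mid U_{k-i}(-i)=u\bigr).$$
Put $F_r(ub):=f(\zeta(u)\circ b)$ if $\zeta(u)$ is defined and $\lambda(\zeta(u),b)=r$. Put $F_r(ub):=0$ otherwise.

The word $B$ is uniform and independent of the process up to time $-i$. So the mean of $\langle F_r,g\rangle$ over $\zeta$ is $H_r$. The mean density of the support of $F_r$ is at most $\omega_r$.

For every outcome of $\zeta$, the following data determine $F_r$.

1. *The parameters and all the graphs.* By Lemma 7.3 these cost $O(s)$ bits.
2. *The addresses.* Number the states in the order of their addresses. It then suffices to give a multiset of at most $s$ words of length at most $k$. This costs at most $\log\binom{2^{k+1}+s}{s}+1=O(s\kappa)$ bits.
3. *The decisions and the levels of the transitions.* All levels above $\kappa$ are recorded by one symbol. This costs $O(s\kappa)$ bits.
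4. *The map $\zeta$.* When $\zeta(u)$ is defined, it lies in $N_\kappa([u]_{j_\kappa})$. So this costs $2^{k-4\kappa}(5\ell_\kappa+1)=O(s)$ bits.
5. *The targets of the transitions of level at most $r$.* These cost $8\sum_{r'\le r}n_{r'}2^{r'}$ bits.

To compute $F_r(ub)$, follow $b$ from $\zeta(u)$. Return zero if a transition of level above $r$ is met, or if none of level $r$ is met. Otherwise return the decision at the final state.

Thus $\mathrm{KP}(F_r)=O(J_r)$, where
$$J_r:=s\kappa+\sum_{r'\le r}n_{r'}2^{r'} .$$
Since $2^{r_0}\ge\kappa$ and each transition has only one level,
$$\sum_{r=r_0}^\kappa2^{-r}J_r\le2s+2\sum_rn_r\le6s. \tag{7.17}$$
By (7.4) and Jensen's inequality,
$$H_r\le\min\bigl\{\omega_r,\ C\sqrt{\omega_rJ_r/2^k}\bigr\}.$$

**Summing over the levels.** Write $\omega_r=\omega_r'+\omega_r''$, where $\omega_r''$ is the part of the probability that lies in $E$. Use the first term of the minimum if $\omega_r''\ge\omega_r'$, and the second term otherwise. This gives
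$$H_r\le2\omega_r''+C\sqrt{\omega_r'J_r/2^k}.$$
We have $\sum_r\omega_r''\le\mathbb P(E)$. By (7.13) and (7.15), $\sum_r2^r\omega_r'=O(\kappa)$. The Cauchy–Schwarz inequality and (7.17) now give
$$\sum_r\sqrt{\omega_r'J_r}\le\Bigl(\sum_r2^r\omega_r'\Bigr)^{1/2}\Bigl(\sum_r2^{-r}J_r\Bigr)^{1/2}=O(\sqrt{\kappa s}).$$
Substituting in (7.16) and using (7.14), we obtain
$$\mathbb E[\xi;A]\le C\Bigl(\sqrt{\kappa s/2^k}+\kappa2^{-\kappa}+\epsilon\kappa\Bigr). \tag{7.18}$$

### 7.8. Combining

Add (7.12) and (7.18), and use (7.2) together with $2^{-\kappa}\le s/2^k$. The result is
$$\gamma\le C\sqrt{\kappa s/2^k}+C\epsilon k .$$
In the present range $K\le s$ and $\kappa\le\log2K$, so the first term is $O(G(s,k))$. This proves part (a) and completes the proof of Theorem 5.2. ∎

*Proof of Corollary 5.3.* The lower bounds on $\Gamma$ and $\Omega$ are Theorem 5.1.

For the upper bounds, fix a table as in section 7.4 and let $\epsilon\to0$. This gives $\Gamma(s,k)\le CG(s,k)$ for every $s\le2^k$, which proves (a).

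If a system equals the Bayes rule up to rejects in $Q_{g,\epsilon}$, its decision rate is its efficiency. Hence $\Omega(s,k)\le CG(s,k)$ as well. For such a system, $\langle\Phi_z,g\rangle$ equals the density of the support of $\Phi_z$. By (7.4), this density is $O(s\log(2s)/2^k)$. Then (7.1) gives $\Omega(s,k)\le Cks/2^k$, which completes (b).

For (c), the bound on $\Gamma$ shows that efficiency $\gamma$ requires $s\ge c\gamma^22^k/\log(2/\gamma)$. For sufficiency, apply Theorem 5.1(a) with $s=\lceil C\gamma^22^k\rceil$. If this number exceeds $2^k$, store the whole window instead. ∎

## References

[1] A. V. Aho and M. J. Corasick. Efficient string matching: an aid to bibliographic search. *Communications of the ACM*, 18(6):333–340, 1975.

[2] E. A. Asarin. On some properties of finite objects random in an algorithmic sense. *Soviet Mathematics Doklady*, 36(1):109–112, 1988.

[3] N. Bjørner, A. Blass and Y. Gurevich. Content-dependent chunking for differential compression, the local maximum approach. *Journal of Computer and System Sciences*, 76:154–203, 2010.

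[4] J.-M. Champarnaud and J.-E. Pin. A maxmin problem on finite automata. *Discrete Applied Mathematics*, 23:91–96, 1989.

[5] S. Cifuentes, S. Figueira, A. Bendersky and M. Moron. Probabilistic, quantum, and counter automata cannot beat deterministic automata at predicting sequences. arXiv:2612.03834, 2026.

[6] M. Feder, N. Merhav and M. Gutman. Universal prediction of individual sequences. *IEEE Transactions on Information Theory*, 38(4):1258–1270, 1992.

[7] M. Ganardi, D. Hucke and M. Lohrey. Querying regular languages over sliding windows. In *Proc. of FSTTCS*, 2016.

[8] A. N. Kolmogorov. On tables of random numbers. *Sankhyā, Series A*, 25:369–376, 1963.

[9] M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, third edition, 2008.

[10] O. B. Lupanov. A method of circuit synthesis. *Izvestiya VUZ, Radiofizika*, 1:120–140, 1958.

[11] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

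[12] J. Ratsaby. On deterministic finite state machines in random environments. *Probability in the Engineering and Informational Sciences*, 33(4):528–563, 2019. Corrected version, June 2020.

[13] S. Schleimer, D. S. Wilkerson and A. Aiken. Winnowing: local algorithms for document fingerprinting. In *Proc. of ACM SIGMOD*, pages 76–85, 2003.

[14] C. E. Shannon. The synthesis of two-terminal switching circuits. *Bell System Technical Journal*, 28:59–98, 1949.

[15] M. Skorski. Learning finite-memory binary sources. arXiv:2610.40845, 2026.

[16] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58:197–208, 1976.

## Appendix

We prove Lemma 7.1. Put $Y_i:=\tau/Z_i$, which is almost surely finite. Let $\mathcal H_i$ be the $\sigma$-field generated by $U_{j+n}(t+n)$ and $S_{t+i},\dots,S_{t+n}$. These fields increase as $i$ decreases. We first show that $Y_n,Y_{n-1},\dots,Y_0$ is a supermartingale for them.

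Let $T(z',a,z)$ be the probability that the auxiliary process, from state $z'$, reads $a$ and moves to $z$. Suppose that $U_{j+i}(t+i)=va$ and $S_{t+i}=z$. Given the present state, the future is independent of the past. Therefore
$$\mathbb P(S_{t+i-1}=z'\mid\mathcal H_i)=\frac{\pi(z')\,p(v|z')\,T(z',a,z)}{\pi(z)\,p(va|z)} .$$
Multiply by $\tau/p(v|z')$ and sum over the states with $p(v|z')>0$. By stationarity,
$$\mathbb E[Y_{i-1}\mid\mathcal H_i]\le Y_i\,\frac{\sum_{z'}\pi(z')T(z',a,z)}{\pi(z)}\le Y_i .$$

The function $\psi(y):=1/(1+y)$ is convex and decreasing. Hence $\psi(Y_n),\dots,\psi(Y_0)$ is a submartingale. Since $\mathbb E\psi(Y_i)=\Psi_\tau(j+i)$, the function $\Psi_\tau$ is nonincreasing.

Let $I$ be the largest $i\le n$ with $Y_i>3$, and let $I:=0$ if there is none. This is a stopping time for the reversed sequence. Optional stopping gives
$$\mathbb E\psi(Y_I)\ge\Psi_\tau(j+n),\qquad \mathbb E[Y_0\mid\mathcal H_I]\le Y_I .$$
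Now use the identity
$$\psi(Y_0)-\psi(Y_I)=\frac{Y_I-Y_0}{(1+Y_I)^2}+\frac{1}{1+Y_0}\Bigl(\frac{Y_I-Y_0}{1+Y_I}\Bigr)^2 .$$
The first term on the right has nonnegative mean, and the second is nonnegative. On the event of the lemma we have $Y_0\le1$ and $Y_I>3$, so the second term is at least $1/8$. Taking expectations bounds the probability of that event by $8\bigl(\Psi_\tau(j)-\Psi_\tau(j+n)\bigr)$. ∎
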